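# Testing for parameter constancy with an unobserved past: minimax rates and the memory threshold 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for one parameter change, located in the middle half of a sample of size $n$, in causal time series whose dependence on lag $j$ is $O(j^{-\ell})$, $\ell>1$. The models are contracting in $L^4$, identifiable, and satisfy a truncation condition that holds for additive models. The Brownian bridge limits of Kengne and of Diop and Kengne require $\ell>2$ and $\ell>3/2$. We show that $3/2$ is a barrier for every test as soon as one change may have occurred before the sample starts. For $1<\ell<3/2$, the smallest detectable change in the worst model of the class has order $n^{-1/2}$ if the unobserved past is stationary, $(\log n/n^{\ell})^{1/3}$ if it may contain a fixed positive number of changes, and $n^{1-\ell}$ if it is only bounded in $L^4$. For $\ell\ge 3/2$ all three rates are $n^{-1/2}$. For the Gaussian AR($\infty$) model with unknown intercept and known weights $\gamma j^{-\ell}$, $1<\ell<3/2$, and a past bounded in $L^4$, the exact rate is $(\log n\,\log\log n/n)^{1/2}$.

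## 1 Introduction

A time series usually has a history before its first recorded value. In a model with infinite memory this history enters every observation, and a test for parameter constancy must distinguish its effect from a change within the sample.

Change detection goes back to Page [11]. Lee *et al.* [10] proposed to compare estimators computed on parts of the sample. Kengne [9] developed this idea for the causal processes of Bardet and Wintenberger [1], using a quasi-likelihood in which unobserved values are replaced by zeros. He obtained a Brownian bridge limit when the Lipschitz coefficients of the model are $O(j^{-\ell})$ with $\ell>2$. Diop and Kengne [6] treated an epidemic version under $\ell>3/2$, the weakest published condition we know for tests of this type. The same exponent appears in the central limit theorems of [1] and of Robinson and Zaffaroni [12], who argue that below it the estimator has a non-negligible bias. These results concern particular statistics. Here we ask what any test can do.

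Let $(\xi_t)_{t\in\mathbb Z}$ be iid with $E\xi_0=0$, $E\xi_0^2=1$ and $E\xi_0^4<\infty$. Let $\Theta\subset\mathbb R^d$ be compact and convex, and write $\mathbf X_t=(X_{t-1},X_{t-2},\dots)$. We observe $X_1,\dots,X_n$, where
$$X_t=M_{\theta_t}(\mathbf X_t)\,\xi_t+f_{\theta_t}(\mathbf X_t),\qquad \theta_t\in\Theta. \tag{1}$$
The hypotheses are:

$H_0$: $\theta_1=\dots=\theta_n$.

$H_1(\delta)$: for some $k\in[n/4,3n/4]$, $\theta_t=\theta^-$ for $1\le t\le k$ and $\theta_t=\theta^+$ for $t>k$, with $\|\theta^+-\theta^-\|\ge\delta$.

The null hypothesis of [9] imposes the recursion only during the observation period, although the proofs there use the stationary solution. That paper also stresses that the process is not stationary after a change. This remains true when the change precedes the sample, which leads to the following classes of pasts.

**Class $\mathcal P_R$, $R=0,1,2,\dots$:** Equation (1) holds on $\mathbb Z$ for a deterministic path $(\theta_s)$, and $\theta_s\ne\theta_{s+1}$ for at most $R$ indices $s\le0$. We take the causal solution bounded in $L^4$. Thus $\mathcal P_0$ is the stationary start.

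**Class $\mathcal P_\infty$:** $(X_s)_{s\le0}$ is any sequence independent of $(\xi_t)_{t\ge1}$ with $\sup_{s\le 0}\|X_s\|_4\le B$, where $B\ge1$ is fixed.

For a given model, the minimax risk is
$$\mathcal R_n(\mathcal P,\delta)=\inf_\varphi\Big\{\sup_{H_0,\,\mathcal P}E\varphi+\sup_{H_1(\delta),\,\mathcal P}E(1-\varphi)\Big\},$$
where $\varphi$ ranges over all tests based on $X_1,\dots,X_n$. Define $\rho_n$ as follows.

| Past | $1<\ell<3/2$ | $\ell\ge3/2$ |
|---|---|---|
| $\mathcal P_0$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathcal P_R$, $1\le R<\infty$ | $(\log n/n^\ell)^{1/3}$ | $n^{-1/2}$ |
| $\mathcal P_\infty$ | $n^{1-\ell}$ | $n^{-1/2}$ |

We prove that changes of order $\rho_n$ are detectable in every model satisfying the assumptions of Section 2, and that no entry of the table can be improved over this class. The lower bounds use fixed models, known to the statistician, with Gaussian innovations.

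The middle row has a simple explanation. An earlier change displaces the law of $X_t$ by as much as $t^{1-\ell}$, but the displacement moves at speed at most $t^{-\ell}$. It can therefore cancel a jump of size $\delta$ after about $\delta n^\ell$ steps. The information left is $\delta^2\cdot\delta n^\ell$, and it must exceed $\log n$ because the location is unknown.

The closest earlier problem is that of separating a jump from a smooth trend; see Wu and Zhao [15] and Bibinger, Jirak and Vetter [4]. The latter obtain the boundary $(\log n/n)^{1/3}$ for a Lipschitz volatility. We borrow from this literature the comparison of neighbouring blocks, and we use the mixture method of Ingster and Suslina [8]. Our model has no trend, and the work lies in finding which trends its own past can create. The stationary solutions have summable autocovariances, so the phenomenon also differs from the confusion between breaks and long-range dependence studied in [3].

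Section 2 gives the assumptions, examples and statistics. Section 3 states the general results, and Section 4 treats hyperbolic weights. The proofs are in Section 5.

## 2 Assumptions and test statistics

### 2.1 Assumptions on the class of models

Fix $\ell>1$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm, $\|\cdot\|_\Theta$ for the supremum over $\Theta$, $\partial$ for differentiation in $\theta$, and $h_\theta=M_\theta^2$. A function $u$ has *Lipschitz coefficients* $(c_j)$ if $\|u(x)-u(y)\|\le\sum_jc_j|x_j-y_j|$. Put $u^{[p]}(x)=u(x_1,\dots,x_p,0,0,\dots)$. Below, $\Psi$ stands for both $f$ and $M$.

**Assumption K($\ell$).** The map $\theta\mapsto\Psi_\theta(x)$ is twice continuously differentiable. For $i=0,1,2$, $\|\partial^i\Psi_\theta(0)\|_\Theta<\infty$, and $\partial^i\Psi_\theta$ has Lipschitz coefficients $\alpha_j=O(j^{-\ell})$ not depending on $\theta$.

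**Assumption C.** There are $a_j\ge 0$ with $a_j=O(j^{-\ell})$ and $\sum_j a_j<1$ such that, for all $\theta,x,y$,
$$\big\|(M_\theta(x)-M_\theta(y))\xi_0+f_\theta(x)-f_\theta(y)\big\|_4\le\sum_ja_j|x_j-y_j|.$$

Let $X^\theta$ denote the stationary solution with parameter $\theta$.

**Assumption Id.** If $f_\theta(\mathbf X_0^\theta)=f_{\theta'}(\mathbf X_0^\theta)$ and $h_\theta(\mathbf X_0^\theta)=h_{\theta'}(\mathbf X_0^\theta)$ a.s., then $\theta=\theta'$.

**Assumption Var.** For each $\theta$, the components of $\partial f_\theta(\mathbf X_0^\theta)$, or those of $\partial h_\theta(\mathbf X_0^\theta)$, are linearly independent random variables.

**Assumption T.** For each $\theta$, the function $\Psi_\theta-\Psi_\theta^{[p]}$ has Lipschitz coefficients whose sum tends to $0$ as $p\to\infty$.

Assumptions K, Id and Var follow [9], with a free exponent. Assumption C is a uniform version of the condition $\theta\in\Theta(4)$ used there. Assumption T is additional.

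### 2.2 Examples

**1. Additive models.** If $\Psi_\theta(x)=\Psi_\theta(0)+\sum_j\Psi_{\theta,j}(x_j)$, then K($\ell$) implies T. This covers AR($\infty$) and TARCH($\infty$). It also covers the squares of an ARCH($\infty$) process, which satisfy (1) with standardized innovations proportional to $\xi_t^2-1$. For ARCH weights $c_j(\theta)$, the contraction condition is then $(E\xi_0^8)^{1/4}\sum_j\|c_j\|_\Theta<1$.

In the next three examples, $\Theta=[-1,1]$, $M_\theta\equiv1$, $\xi_0\sim N(0,1)$ and $f_\theta=\theta+F$, where $F$ is known. Each satisfies all five assumptions.

**2. Model H (hyperbolic weights).** Here $F(x)=\sum_j\phi_jx_j$, with $\phi_j=\gamma j^{-\ell}$, $\gamma>0$ and $\sum_j\phi_j<1$.

**3. Model L (lacunary weights), for $\ell<3/2$.** For $J\in\{2^m:m\ge m_0\}$, put
$$b_J=\lceil(J^{2\ell}\log J)^{1/3}\rceil,\qquad w_J=b_JJ^{-\ell}.$$
Take $m_0$ so large that $b_J\le J/4$ and $\sum_Jw_J\le1/2$. Let $F(x)=\sum_j\phi_jx_j$, where $\phi_j=J^{-\ell}$ for $J<j\le J+b_J$, and $\phi_j=0$ outside these blocks.

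**4. Model N (nonlinear).** For each $N\in\{4^m:m\ge m_0\}$, choose signs $(z_i)_{i\in\mathbb Z}$ such that the words $(z_{v+1},\dots,z_{v+N})$, $|v|\le N/4$, are at mutual $\ell^1$ distance at least $N/2$. Such signs exist for large $N$. Indeed, for iid uniform signs, two of these words disagree in a Binomial$(N,1/2)$ number of places, so the condition fails with probability at most $N^2e^{-N/8}$. Put $F=\sum_NF_N$, where
$$F_N(x)=N^{-\ell}\Big(\frac N2-\min_{0<v\le N/4}\sum_{i=1}^N|x_{N+i}-z_{v+i}|\Big)_+ .$$
The Lipschitz coefficients are $N^{-\ell}$ for $N<j\le2N$, and their sum is at most $1/2$ for large $m_0$. Assumption T holds because $F-F^{[p]}$ involves only the terms with $2N>p$.

### 2.3 Test statistics

We first recall the statistic of [9]. Let $\widehat q_t(\theta)=(X_t-f_\theta)^2/h_\theta+\log h_\theta$, with $f_\theta$ and $h_\theta$ evaluated at $(X_{t-1},\dots,X_1,0,\dots)$. For a segment $T$, let $\widehat\theta(T)$ minimize $\sum_{t\in T}\widehat q_t$. Let $\widehat F(T)$ and $\widehat G(T)$ be the averages over $T$ of $\partial^2\widehat q_t$ and $\partial\widehat q_t\,\partial\widehat q_t'$ at $\widehat\theta(T)$. With $T_k=\{1,\dots,k\}$ and $\overline T_k=\{k+1,\dots,n\}$, set
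$$\widehat\Sigma_{n,k}=\sum_{T\in\{T_k,\overline T_k\}}\frac{|T|}n\widehat F(T)\widehat G(T)^{-1}\widehat F(T),$$
omitting a term if $\widehat G(T)$ is singular. For $v_n\to\infty$ with $v_n=o(n)$,
$$\widehat Q_n=\max_{v_n\le k\le n-v_n}\ \max_{T\in\{T_k,\overline T_k\}}\frac{|T|^2}n\big(\widehat\theta(T)-\widehat\theta(T_n)\big)'\widehat\Sigma_{n,k}\big(\widehat\theta(T)-\widehat\theta(T_n)\big).$$

Our upper bounds use another statistic. Let $g$ be the bounded Lipschitz vector-valued function constructed in Lemma 5.3, and put $g_t=g(X_t,\dots,X_{t-p})$. Take
$$b=\begin{cases}\lceil(n^{2\ell}\log n)^{1/3}\rceil&\text{if }1\le R<\infty\text{ and }\ell<3/2,\\ \lfloor n/32\rfloor&\text{otherwise.}\end{cases}$$
Let $\overline g_i$ be the average of $g_t$ over $I_i=\{ib+1,\dots,(i+1)b\}$, and define
$$\widehat D_n=\max\big\{\|\overline g_{i+3}-\overline g_i\|:\ I_i\cup I_{i+3}\subset[n/8,n]\big\}.$$

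## 3 Asymptotic results

### 3.1 Behaviour under the null hypothesis

The Brownian bridge limit of $\widehat Q_n$ does not extend to $\ell\le3/2$, even with a stationary start.

**Proposition 3.1.** *Consider Model H with $1<\ell\le3/2$, under $H_0$ and $\mathcal P_0$, with parameter $\theta_0\in(-1,1)\setminus\{0\}$. Put $\beta=\gamma EX_0/((\ell-1)(2-\ell))\neq0$.*

1. *If $\ell=3/2$, then $\widehat Q_n$ converges in law to $\sup_{0\le\tau\le1}\{W(\tau)+\beta(\sqrt\tau-\tau)\}^2$, where $W$ is a Brownian bridge.*
2. *If $\ell<3/2$, then $n^{2\ell-3}\widehat Q_n\to\beta^2\max_{0\le\tau\le1}(\tau^{2-\ell}-\tau)^2$ in probability.*

### 3.2 Behaviour under local alternatives

The next theorem applies to all tests.

**Theorem 3.1.** *Let $1<\ell<3/2$. There is $c>0$ such that:*

1. *In Model L, $\mathcal R_n\big(\mathcal P_R,\,c(\log n/n^\ell)^{1/3}\big)\to1$ for every $1\le R<\infty$.*
2. *In Model N, $\mathcal R_n(\mathcal P_\infty,\,cn^{1-\ell})=1$ for all large $n$.*

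In part 1, an earlier change hides a change in the sample. It can also imitate one.

**Corollary 3.1.** *Consider Model L with $1<\ell<3/2$. Suppose that the power of the tests $\varphi_n$ tends to $1$ along every sequence of alternatives with stationary start and $\sqrt n\,|\theta^+-\theta^-|\to\infty$. Then $\sup_{H_0,\mathcal P_1}E\varphi_n\to1$.*

The lower bounds are matched throughout the class.

**Theorem 3.2.** *Let $\ell>1$, and assume K($\ell$), C, Id, Var and T. Fix $R\in\{0,1,\dots,\infty\}$ and $\varepsilon>0$. There are constants $C_1,C_2$ such that, for all large $n$,*
$$\sup_{H_0,\,\mathcal P_R}P(\widehat D_n>C_1\rho_n)+\sup_{H_1(C_2\rho_n),\,\mathcal P_R}P(\widehat D_n\le C_1\rho_n)\le\varepsilon.$$

**Remark 3.1.** The entries $n^{-1/2}$ of the table are optimal for the classical reason: in the model $X_t=\theta+\xi_t$ with Gaussian noise, the risk is at least $1-\delta\sqrt n$. Hence, for $R\ge1$, root-$n$ detection is possible in every model of the class if and only if $\ell\ge3/2$.

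**Remark 3.2.** The function $g$ and the constants depend on the model and on the law of $\xi_0$. Theorem 3.2 identifies rates and does not provide tabulated critical values.

## 4 The AR($\infty$) model with hyperbolic weights

Models L and N are designed to be difficult, and a particular model may allow a better rate. Root-$n$ detection under $\mathcal P_\infty$ nevertheless fails even for exact power-law weights.

**Theorem 4.1.** *Consider Model H with $1<\ell<3/2$, and put*
$$\rho_n^*=\Big(\frac{\log n\,\log\log n}{n}\Big)^{1/2}.$$
*There are $0<c<C$ such that $\mathcal R_n(\mathcal P_\infty,c\rho_n^*)\to1$ and $\mathcal R_n(\mathcal P_\infty,C\rho_n^*)\to0$.*

The factor $\log n$ arises because the past can imitate polynomial trends of degree proportional to $\log n$. The factor $\log\log n$ pays for the unknown location. The pasts used in the lower bound are deterministic and tend to zero uniformly.

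## 5 Proofs of the main results

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the parameter path. Let $\mathcal F_t=\sigma(\xi_s,s\le t)$.

### 5.1 Some preliminary results

Put $\bar a=\sum_j a_j$ and $\psi=\sum_{i\ge0}a^{*i}$, where $*$ is convolution. Thus $\psi_0=1$, $\psi_m=\sum_{j=1}^ma_j\psi_{m-j}$ for $m\ge1$, and $\psi_m=0$ for $m<0$. If $i$ positive integers add up to $m$, one of them is at least $m/i$. Therefore
$$\psi_m\le\sum_{i\ge1}i\,\bar a^{\,i-1}\sup_{j\ge m/i}a_j\le Cm^{-\ell},\qquad m\ge1. \tag{2}$$
Write $\Lambda(v)=\sum_{m\ge v}\psi_m$ and $\lambda=\Lambda(0)$.

The first lemma uses standard contraction and coupling arguments; compare [7] and [14].

**Lemma 5.1.** *Assume K($\ell$) and C.*

(i) *For every path $(\theta_t)_{t\in\mathbb Z}$, equation (1) has a unique adapted solution bounded in $L^4$, and $\sup_t\|X_t\|_4\le C$.*

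(ii) *The solutions for two paths satisfy $\|X_t-X_t'\|_4\le C\sum_s\psi_{t-s}\|\theta_s-\theta_s'\|$.*

(iii) *Let $X^{(s)}$ be obtained by replacing $\xi_s$ with an independent copy, and put $M_s=M_{\theta_s}(\mathbf X_s)$. Then*
$$\|X_t-X_t^{(s)}\|_4\le C\psi_{t-s},\qquad E\big(|X_t-X_t^{(s)}|\,\big|\,\mathcal F_s\big)\le\psi_{t-s}|M_s|(1+|\xi_s|).$$

(iv) *Let $X$ and $\widetilde X$ satisfy (1) for $t\ge1$ with the same parameters and innovations. If their pasts are bounded in $L^4$ and jointly independent of $(\xi_t)_{t\ge1}$, then $\|X_t-\widetilde X_t\|_4\le Ct^{1-\ell}$ for $t\ge1$, with $C$ depending on that bound.*

**Proof.** By C, applied conditionally on the past, the right side of (1) is a contraction of ratio $\bar a$ on adapted sequences with the norm $\sup_t\|\cdot\|_4$. This gives (i).

In (ii), (iii) and (iv), the $L^4$ distance $d_t$ between the two processes is bounded and satisfies $d_t\le e_t+\sum_ja_jd_{t-j}$. Here $e_t$ is, respectively, $C\|\theta_t-\theta'_t\|$, $C\mathbf 1_{t=s}$ and $C\mathbf 1_{t\le0}$; the first case uses K($\ell$) and the convexity of $\Theta$. Iteration gives $d\le\psi*e$, and the $L^4$ bounds follow.

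The conditional bound in (iii) holds at $t=s$, since $E|\xi_0|\le1$. It extends to $t>s$ by induction, using C and the recursion for $\psi$. ∎

We shall use Theorem 2.1 of Bercu and Touati [2]: for finitely many square-integrable martingale differences $\zeta_s$ and all $x,y>0$,
$$P\Big(\Big|\sum_s\zeta_s\Big|\ge x,\ \sum_s\{\zeta_s^2+E(\zeta_s^2|\mathcal F_{s-1})\}\le y\Big)\le2e^{-x^2/(2y)}. \tag{3}$$

**Lemma 5.2.** *Assume K($\ell$) and C. Let $g:\mathbb R^{p+1}\to\mathbb R$ be Lipschitz, let $I$ be an interval of $b$ integers, and put $S=\sum_{t\in I}(g_t-Eg_t)$. For every path and every $x>0$,*
$$ES^2\le Cb,\qquad P(|S|>x\sqrt b)\le2e^{-cx^2}+C/b.$$

**Proof.** Let $\Pi_s=E(\cdot|\mathcal F_s)-E(\cdot|\mathcal F_{s-1})$. Then $S=\sum_s\zeta_s$, where $\zeta_s=\Pi_sS=E(S-S^{(s)}|\mathcal F_s)$. Lemma 5.1(iii) gives
$$|\zeta_s|\le C\omega_s|M_s|(1+|\xi_s|),\qquad \omega_s=\sum_{t\in I}\sum_{i=0}^p\psi_{t-i-s}.$$
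We have $\sup_s\omega_s\le C$ and $\sum_s\omega_s\le Cb$. With $V_s=M_s^2(1+\xi_s^2)$, it follows that
$$\sum_s\{\zeta_s^2+E(\zeta_s^2|\mathcal F_{s-1})\}\le CV,\qquad V=\sum_s\omega_sV_s .$$
Since $EV\le Cb$, the first claim holds.

By Hölder's inequality and Lemma 5.1(iii), $\|\Pi_uV_s\|_2\le\|V_s-V_s^{(u)}\|_2\le\beta_{s-u}$, where $\beta_0=C$ and $\beta_m=C(\alpha*\psi)_m$ for $m\ne0$. This sequence is summable. Orthogonality and Young's inequality give
$$\operatorname{Var}V\le\sum_u\Big(\sum_s\omega_s\beta_{s-u}\Big)^2\le C\sum_s\omega_s^2\le Cb .$$
Hence $P(V>EV+b)\le C/b$. On the complementary event, apply (3) to $\sum_{s>-m}\zeta_s$ with $y=Cb$, and let $m\to\infty$. ∎

The next lemma shows that a fixed function of finitely many lags responds to every change in proportion to its size. This holds even when the change is much smaller than the effect of the past.

**Lemma 5.3.** *Under the assumptions of Theorem 3.2, there are integers $p,t_0$, a constant $c>0$ and a bounded Lipschitz vector-valued function $g$ on $\mathbb R^{p+1}$ with the following property. Let $X^0$ follow any path equal to $\theta^-$ at all times $t\ge1$. Let $X$ follow the same path up to time $k\ge0$, and $\theta^+$ afterwards. Then there is a unit vector $e$, depending only on $(\theta^-,\theta^+)$, such that*
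$$e'(Eg_t-Eg_t^0)\ge c\|\theta^+-\theta^-\|\qquad\text{for all }t\ge k+t_0,$$
*where $g_t^0$ is computed from $X^0$.*

**Proof.** Put $\delta=\|\theta^+-\theta^-\|$. By Lemma 5.1(ii), $\sup_s\|X_s-X_s^0\|_4\le C\delta$.

*Step 1: nearby parameters.* Fix $\vartheta\in\Theta$. Let $m_\theta$ be $f_\theta$ or $h_\theta$, whichever satisfies Var at $\vartheta$. The vector $\partial m_\vartheta(\mathbf X_0^\vartheta)$ is in $L^2$ and has an invertible Gram matrix. Approximating it in $L^2$, we find a bounded Lipschitz function $Z$ of finitely many lags for which
$$\Gamma=E\big[Z(\mathbf X_0^\vartheta)\,\partial m_\vartheta(\mathbf X_0^\vartheta)'\big]$$
is invertible.

Let $\eta\in(0,1)$. Choose $p$, at least the number of lags in $Z$, so that the sums in Assumption T at $\vartheta$ are at most $\eta$. Write $\tilde f=f_\vartheta^{[p]}$ and $\tilde M=M_\vartheta^{[p]}$. If $m=f$, set
$$G(x_0,x)=(x_0-\tilde f)Z,\qquad H_\theta=(f_\theta-\tilde f)Z.$$
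If $m=h$, set
$$G(x_0,x)=\{(x_0-\tilde f)^2-\tilde M^2\}Z,\qquad H_\theta=\{(M_\theta-\tilde M)(M_\theta+\tilde M)+(f_\theta-\tilde f)^2\}Z.$$
In both cases, $G_t=G(X_t,\mathbf X_t)$ has conditional mean $H_{\theta_t}(\mathbf X_t)$ given $\mathcal F_{t-1}$. So, for $t>k$,
$$EG_t-EG_t^0=E(H_{\theta^+}-H_{\theta^-})(\mathbf X_t)+E\{H_{\theta^-}(\mathbf X_t)-H_{\theta^-}(\mathbf X_t^0)\}. \tag{4}$$

Suppose that $\theta^\pm$ are within $\eta$ of $\vartheta$. The constants in this step do not depend on $\eta$ or $p$. If $\|\theta-\vartheta\|\le\eta$, the functions $u=f_\theta-\tilde f$ and $u=M_\theta-\tilde M$ satisfy $|u(0)|\le C\eta$ and have Lipschitz coefficients of sum at most $C\eta$. Consequently
$$\|u(\mathbf X_t)\|_4+\|u(\mathbf X^0_t)\|_4\le C\eta,\qquad\|u(\mathbf X_t)-u(\mathbf X_t^0)\|_4\le C\eta\delta .$$
Each term of $H_{\theta^-}$ is the product of such a $u$ and at most two other factors, whose $L^4$ norms are $O(1)$ and whose $L^4$ increments are $O(\delta)$. The last term of (4) is therefore $O(\eta\delta)$.

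The Jacobian of $H_\theta$ is $Z\,\partial m_\theta'$, plus $2(f_\theta-\tilde f)Z\,\partial f_\theta'$ when $m=h$. The additional term has expectation $O(\eta)$. By K($\ell$), replacing $\theta$ by $\vartheta$ in the first term changes its expectation by $O(\eta)$. Finally, $\|X_s-X_s^\vartheta\|_4\le C\eta+C\Lambda(s)$. Replacing $\mathbf X_t$ by $\mathbf X_t^\vartheta$ thus costs $O(\eta)+o(1)$ as $t\to\infty$, uniformly in the path. Integrating the Jacobian from $\theta^-$ to $\theta^+$, we obtain, for $t\ge k+t_0$ with $t_0$ large,
$$\|EG_t-EG_t^0-\Gamma(\theta^+-\theta^-)\|\le C\eta\delta. \tag{5}$$
Fix $\eta=\eta_\vartheta$ so that $C\eta$ is at most a quarter of the least singular value of $\Gamma$. This fixes $p$ and $t_0$.

*Step 2: clipping.* Let $g_\vartheta$ be $G$ with each of its $p+1$ arguments clipped to $[-\kappa,\kappa]$. This function is bounded and Lipschitz. The difference $G-g_\vartheta$ vanishes on the cube $[-\kappa,\kappa]^{p+1}$. At a point $z$ outside the open cube, its local Lipschitz constant is at most $C(1+\|z\|)^2\le C(1+\|z\|)^3/\kappa$. Hence
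$$\|(G-g_\vartheta)(z)-(G-g_\vartheta)(z')\|\le C\kappa^{-1}(1+\|z\|+\|z'\|)^3\|z-z'\|.$$
By Hölder's inequality, replacing $G$ by $g_\vartheta$ in (5) adds at most $C\delta/\kappa$. For large $\kappa$, the conclusion of the lemma holds for $g_\vartheta$ and all $\theta^\pm$ within $\eta_\vartheta$ of $\vartheta$, with $e$ proportional to $\Gamma(\theta^+-\theta^-)$.

Cover $\Theta$ by finitely many balls with centres $\vartheta$ and radii $\eta_\vartheta/2$. The corresponding functions handle all pairs with $\delta\le\eta_0$, for some $\eta_0>0$.

*Step 3: distant parameters.* The law of $X^\theta$ determines its conditional mean and variance. By Id, distinct parameters thus have distinct stationary laws, and some bounded Lipschitz function of finitely many coordinates has different means under them. These means are continuous in the parameter by Lemma 5.1(ii). By compactness, there is a finite vector $g_*$ of such functions whose stationary means differ by at least $c$ whenever $\delta\ge\eta_0$. As $t-k\to\infty$, $Eg_{*,t}$ and $Eg^0_{*,t}$ converge uniformly to the stationary means under $\theta^+$ and $\theta^-$, again by Lemma 5.1(ii). Since $\Theta$ is bounded, $g_*$ handles the remaining pairs.

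Stack $g_*$ and the finitely many $g_\vartheta$ to form $g$. ∎

For the lower bounds we use the following form of the mixture method [8].

**Lemma 5.4.** *Let $N=N_n\to\infty$ and $\mu_i,\nu_i\in\mathbb R^n$, $1\le i\le N$. Suppose that*
$$\max_i\|\mu_i\|^2\le\tfrac12\log N,\qquad\max_{i\ne j}|\mu_i'\mu_j|\to0,\qquad\max_i\|\nu_i-\mu_i\|\to0.$$
*Then the total variation distance between $\mathcal N(0,I_n)$ and $N^{-1}\sum_i\mathcal N(\nu_i,I_n)$ tends to $0$.*

**Proof.** The distance between $\mathcal N(\nu_i,I_n)$ and $\mathcal N(\mu_i,I_n)$ is at most $\|\nu_i-\mu_i\|$. The mixture with means $\mu_i$ has $\chi^2$ divergence $N^{-2}\sum_{i,j}e^{\mu_i'\mu_j}-1\le N^{-1/2}+o(1)$ from $\mathcal N(0,I_n)$. ∎

The last two lemmas serve only for Theorem 4.1. They use the following classical facts [5, 13].

- Jackson's kernel is an even, nonnegative trigonometric polynomial of degree at most $m$ and integral $1$. It is bounded by $Cm(1+m|u|)^{-4}$ for $|u|\le\pi$.
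- The orthonormal Legendre polynomials of an interval are uniformly bounded on compact subsets of its interior. Their supremum norms and coefficients grow at most exponentially with the degree.
- A polynomial of degree $m$ bounded by $1$ on an interval has derivative at most $Cm$ in absolute value on any fixed compact subset of the interior (Bernstein's inequality).

Write $S_\tau(x)=\mathbf 1_{x>\tau}$.

**Lemma 5.5.** *The following hold uniformly in $\tau\in[1/4,3/4]$ and $m\ge1$.*

(i) *There is a polynomial $P_\tau$ of degree at most $m$ such that, on $[0,1]$, $0\le P_\tau\le1$ and $|P_\tau(x)-S_\tau(x)|\le C(1+m|x-\tau|)^{-3}$.*

(ii) *Every polynomial $P$ of degree at most $m$ satisfies $\int_{1/8}^1(P-S_\tau)^2\ge c/m$.*

**Proof.** (i) Substitute $x=(1+\cos u)/2$ and convolve $S_\tau$ with Jackson's kernel. The result is even in $u$, hence a polynomial in $x$. The error is at most the mass of the kernel beyond the distance from $u$ to the nearest jump, and this distance is at least $|x-\tau|$.

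(ii) We may suppose that the integral is at most $1/m$. Then $\int_{1/8}^1(P-P_\tau)^2\le C/m$. Expansion in Legendre polynomials and the Cauchy–Schwarz inequality give $|P|\le C$ on $[1/6,5/6]$. Thus $|P'|\le Cm$ on $[1/5,4/5]$, and $P$ varies by at most $1/2$ on $[\tau-c/m,\tau+c/m]$. On one of the two halves of this interval, $|P-S_\tau|\ge1/4$. ∎

**Lemma 5.6.** *In Model H with $1<\ell<3/2$, there is $K>1$ with the following property. Let $m,n\ge1$, and let $P$ be a polynomial of degree at most $m$ with $|P|\le1$ on $[0,1]$. Then there is a sequence $(y_s)_{s\ge0}$ with*
$$\sup_s|y_s|\le K^mn^{\ell-1},\qquad\max_{1\le t\le n}\Big|\sum_{s\ge0}\phi_{t+s}y_s-P(t/n)\Big|\le2^{-m}+K^m/n.$$

**Proof.** By Legendre expansion, there is $L>1$ such that the absolute coefficients of any polynomial $Q$ of degree at most $2m$ add up to at most $L^m\int_{1/2}^1|Q|$. In particular, $P=\sum_i p_ix^i$ with $|p_i|\le L^m$, and $p_i=0$ for $i>m$.

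Put $A=8L^2$ and $c_i=\binom{-\ell}{i}$, so that $1\le|c_i|\le2^i$. On polynomials of degree at most $2m$, consider the linear form $v^i\mapsto p_iA^i/c_i$. Its norm with respect to $L^1[1/2,1]$ is at most $(L^2A)^m$. The Hahn–Banach theorem gives a function $z$ with $|z|\le(L^2A)^m$ and
$$\int_{1/2}^1z(v)v^i\,dv=p_iA^i/c_i,\qquad 0\le i\le2m.$$
By the binomial series, for $0\le x\le1$,
$$\Big|\int_{1/2}^1z(v)(1+xv/A)^{-\ell}dv-P(x)\Big|\le(L^2A)^m\sum_{i>2m}(2/A)^i\le(4L^2/A)^m=2^{-m}.$$
The substitution $v=A/u$ turns the integral into $\int y(u)(x+u)^{-\ell}du$, where $y(u)=Au^{\ell-2}z(A/u)$ on $[A,2A]$ and $y=0$ elsewhere. Set $y_s=\gamma^{-1}n^\ell\int_{s/n}^{(s+1)/n}y$. Then
$$\sum_s\phi_{t+s}y_s=\int y(u)\big(t/n+\lfloor nu\rfloor/n\big)^{-\ell}du.$$
Replacing $\lfloor nu\rfloor/n$ by $u$ costs at most $C(L^2A)^m/n$. Both bounds follow for $K$ large. ∎

### 5.2 Proofs of the results of Sections 3 and 4

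In the linear models we take $a_j=\phi_j$ and write $\Phi(v)=\sum_{j\ge v}\phi_j$.

**Proof of Proposition 3.1.** We have $\widehat q_t=(Y_t-\theta)^2$, where
$$Y_t=X_t-\sum_{j<t}\phi_jX_{t-j}=\theta_0+\xi_t+\Phi(t)EX_0+\epsilon_t,\qquad\epsilon_t=\sum_{j\ge t}\phi_j(X_{t-j}-EX_0).$$
The spectral density of $X$ is bounded, so $E\epsilon_t^2\le Ct^{1-2\ell}$. Hence $\epsilon_t\to0$ a.s. and $\sum_{t\le n}|\epsilon_t|=o_P(\sqrt n)$.

Apply the strong law to the innovations, in both directions of time. Uniformly over the segments $T_k,\overline T_k$ with $v_n\le k\le n-v_n$, the sample means and variances of $Y$ tend in probability to $\theta_0$ and $1$. With probability tending to $1$, all estimators are therefore sample means, and $\widehat\Sigma_{n,k}=1+o_P(1)$ uniformly. Thus
$$\widehat Q_n=(1+o_P(1))\max_{v_n\le k\le n-v_n}\frac1n\Big(\sum_{t\le k}Y_t-\frac kn\sum_{t\le n}Y_t\Big)^2 .$$
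Since $EX_0\sum_{t\le k}\Phi(t)=\beta k^{2-\ell}+O(1)$, both claims follow from Donsker's theorem. ∎

**Proof of Theorem 3.1, part 1.** It suffices to treat $R=1$. In Model L, $1\le\lambda\le2$, and $w_J\le CJ^{-1/3}$ because $\ell>1$. Arguing as in (2),
$$\Phi(v)\le Cv^{-1/3},\qquad\Lambda(v)\le\sum_{i\ge1}i2^{1-i}\Phi(v/i)\le Cv^{-1/3}\qquad(v>0). \tag{6}$$
Choose $J$ with $8n\le J<16n$. Put $b=b_J$, $w=w_J$ and $w^+=\sum_{J'>J}w_{J'}$. For $0<\Delta\le1/4$, set
$$\delta=\Delta\lambda w,\qquad\theta^-=-\Delta\lambda(w+w^+)=O(n^{-1/3}).$$
Under the null we take $\theta_u\equiv0$, with solution $X^0$. For an integer $k\in[n/4,3n/4]$, the alternative is the path
$$\theta_u=\theta^-+\Delta\mathbf 1_{u\le k-J}+\delta\,\mathbf 1_{u>k}. \tag{7}$$
It stays in $\Theta$, has one change before the sample, and has a change of size $\delta$ at $k$. By linearity,
$$X_u=X_u^0+\lambda\theta^-+\Delta\Lambda(u+J-k),\qquad u\le0.$$

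Give the statistician the additional variables $(X_u^0)_{u\le0}$, whose law is the same under all these hypotheses. The sample is a fixed function of these variables and of
$$Y_t=X_t-\sum_{j<t}\phi_jX_{t-j}-\sum_{j\ge t}\phi_jX^0_{t-j},\qquad1\le t\le n.$$
Under the null, $Y_t=\xi_t$. Under (7), $Y_t=\xi_t+\nu_t^{(k)}$, where
$$\nu_t^{(k)}=\theta_t+\lambda\theta^-\Phi(t)+\Delta\sum_{j\ge t}\phi_j\Lambda(t-j+J-k). \tag{8}$$
In each case $Y$ is independent of the additional variables. Split the sum in (8) according to the blocks of weights.

- In the blocks $J'>J$, the argument of $\Lambda$ is negative. Their contribution is the constant $\Delta\lambda w^+$.
- In the blocks $J'<J$, we have $j\le5J/8$, so the argument is at least $J/4$. By (6), their contribution is $O(n^{-1/3}t^{-1/3})$.
- The block $J$ contributes $A_t=\Delta J^{-\ell}\sum_{i=1}^b\Lambda(t-k-i)$. This equals $\delta$ for $t\le k$ and always lies in $[0,\delta]$. For $t>k+b$, it is $O(n^{-1/3}(t-k-b)^{-1/3})$.

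Moreover, $\theta_t+\Delta\lambda w^+=-\delta\mathbf 1_{t\le k}$ and $\lambda\theta^-\Phi(t)=O(n^{-1/3}t^{-1/3})$. Put $\mu_t^{(k)}=A_t\mathbf 1_{k<t\le k+b}$. Uniformly in $k$,
$$\|\nu^{(k)}-\mu^{(k)}\|^2\le Cn^{-2/3}\sum_{t\le n}t^{-2/3}=O(n^{-1/3}), \tag{9}$$
$$\|\mu^{(k)}\|^2\le b\delta^2\le4\Delta^2b^3J^{-2\ell}=(4+o(1))\Delta^2\log n. \tag{10}$$

Choose $N\asymp n/b$ locations $k$ spaced by $b$. The vectors $\mu^{(k)}$ have disjoint supports, and $\log N\sim(1-2\ell/3)\log n$. With $\Delta^2=(1-2\ell/3)/16$, Lemma 5.4 applies. The null and the uniform mixture of these alternatives are then at total variation distance $o(1)$, so the risk tends to $1$. Finally, $\delta\ge\Delta w\ge c(\log n/n^\ell)^{1/3}$. ∎

**Proof of Corollary 3.1.** In the preceding construction, take $k=\lfloor n/2\rfloor$ and $\Delta=1/\log n$. Then $\sqrt n\,\delta\to\infty$, while $\|\nu^{(k)}\|\to0$ by (9) and (10). The path $\delta\mathbf 1_{u>k}$ is an alternative with stationary start. The path $-\theta^--\Delta\mathbf 1_{u\le k-J}$ satisfies $H_0$ and belongs to $\mathcal P_1$. Their difference is (7), so the corresponding means of $Y$ differ by $\nu^{(k)}$. The two laws of the sample are thus at total variation distance $o(1)$. ∎

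**Proof of Theorem 3.1, part 2.** Choose $N=4^m$ with $4n\le N<16n$, and put $k=\lfloor n/2\rfloor$ and $\delta=N^{1-\ell}/2$. Under the null, take the zero past and $\theta_t=0$. Under the alternative, take $\theta_t=-\delta\mathbf 1_{t\le k}$ and the past
$$X_u=z_{k+1-N-u}\quad\text{for }1-2N\le u\le n-N-1,\qquad X_u=0\quad\text{for all other }u\le0.$$

At time $t\in[1,n]$, the function $F_N$ reads the word with shift $v=k+1-t$, and $|v|\le N/4$. By the separation of the words, $F_N(\mathbf X_t)=\delta\mathbf 1_{t\le k}$, which cancels $\theta_t$. Under the null, $F_N(\mathbf X_t)=0$.

The functions $F_{N'}$ with $N'\ge4N$ read only times before $1-2N$. Those with $N'\le N/4$ read only times $u\ge1-N/2>n-N-1$. None of them sees the difference between the two pasts. By induction on $t$, the two samples coincide when they are driven by the same innovations. ∎

**Proof of Theorem 3.2.** First let $R<\infty$. Let $\mathcal E_n$ be the maximum of $\|\overline g_i-E\overline g_i\|$ over the blocks used in $\widehat D_n$. We claim that $\mathcal E_n=O_P(\rho_n)$, uniformly in the path.

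If $b=\lfloor n/32\rfloor$, the number of blocks is bounded, and the variance bound of Lemma 5.2 suffices. Otherwise $b\ge n^{2/3}$ and $\sqrt{\log n/b}\le\rho_n$. Applying Lemma 5.2 to each coordinate of $g$ gives, for $C$ large,
$$P(\mathcal E_n>C\rho_n)\le C'\frac nb\Big(\frac1n+\frac1b\Big)\to0.$$

Under $H_0$, extend the path as a constant after time $n$. The process $(X_{s+1})_s$ has the law of the solution for the shifted path $(\theta_{s+1})_s$. The two paths differ at no more than $R$ times, all nonpositive. By Lemma 5.1(ii) and (2), $\|Eg_{t+1}-Eg_t\|\le CRt^{-\ell}$ for $t>2p$. Therefore
$$\|E\overline g_{i+3}-E\overline g_i\|\le CRbn^{-\ell}\le C'\rho_n, \tag{11}$$
and $\widehat D_n\le C'\rho_n+2\mathcal E_n$.

Under the alternative, choose $i$ with $k\in I_{i+1}$. For large $n$, both $I_i$ and $I_{i+3}$ lie in $[n/8,n]$. The block $I_i$ precedes $k$, and $t-k\ge b\ge t_0$ on $I_{i+3}$. Let $X^0$ be the process with the same past and no change at $k$, which agrees with $X$ up to time $k$. Lemma 5.3, together with (11) applied to $X^0$, gives
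$$\widehat D_n\ge e'(\overline g_{i+3}-\overline g_i)\ge c\|\theta^+-\theta^-\|-C'\rho_n-2\mathcal E_n.$$
Choosing first $C_1$ and then $C_2$ proves the result for $R<\infty$.

For $R=\infty$, let $\widetilde X$ have the same parameters and innovations as $X$ for $t\ge1$, and an independent stationary start. By Lemma 5.1(iv), the two statistics differ by $O_P(n^{1-\ell})$, uniformly, since the number of blocks is bounded. The bounds already proved for $R=0$ give the result with $\rho_n=\max(n^{-1/2},n^{1-\ell})$. ∎

**Proof of Theorem 4.1.** Observing the sample is equivalent to observing
$$Y_t=X_t-\sum_{j<t}\phi_jX_{t-j}=\theta_t+\sum_{s\ge0}\phi_{t+s}X_{-s}+\xi_t,\qquad1\le t\le n. \tag{12}$$

*Lower bound.* Let $m=\lfloor c_0\log n\rfloor$, with $c_0$ so small that $K^m\le n^{(3/2-\ell)/2}$. Put $\delta=c_1(m\log m/n)^{1/2}$. Choose $N\asymp\sqrt m$ integers $k_i\in[n/4,3n/4]$ at mutual distance at least $n/\sqrt m$, and let $\tau_i=k_i/n$.

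The null has zero past and zero parameter. The $i$th alternative has $\theta_t=\delta\mathbf 1_{t>k_i}$ and $X_{-s}=-\delta y_s$, where $(y_s)$ is given by Lemma 5.6 for the polynomial $P_{\tau_i}$ of Lemma 5.5. This past belongs to $\mathcal P_\infty$ for large $n$, because $\delta K^mn^{\ell-1}\to0$.

Define $\mu_{i,t}=\delta(S_{\tau_i}-P_{\tau_i})(t/n)$. The mean of $Y$ under the $i$th alternative is within Euclidean distance $\delta\sqrt n\,(2^{-m}+K^m/n)=o(1)$ of $\mu_i$. By Lemma 5.5(i),
$$\|\mu_i\|^2\le C\delta^2n/m=Cc_1^2\log m .$$
For $i\ne j$, every point is at distance at least $1/(2\sqrt m)$ from $\tau_i$ or from $\tau_j$. Hence
$$|\mu_i'\mu_j|\le Cm^{-3/2}\delta^2n/m\to0.$$
Since $\log N\sim\frac12\log m$, Lemma 5.4 applies for small $c_1$. As $\delta\asymp\rho_n^*$, the lower bound follows.

*Upper bound.* The contribution of the past in (12) is $r(t/n)$, where $r(x)=\gamma\sum_{s\ge0}(nx+s)^{-\ell}X_{-s}$. This function is a.s. analytic for $\operatorname{Re}x>0$. On the disc $|x-1|\le15/16$, it is bounded by $CU_n$, where
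$$U_n=\sum_{s\ge0}(n+s)^{-\ell}|X_{-s}|,\qquad EU_n\le CBn^{1-\ell}.$$
Now take $m=\lceil15\log n\rceil$. By Cauchy's estimates, on $[1/8,1]$ we have $|r'|\le CU_n$, and the Taylor polynomial of degree $m$ at $1$ approximates $r$ within $CU_n(14/15)^m\le CU_n/n$. Thus $r(\lceil nx\rceil/n)$ is within $CU_n/n$ of a polynomial of degree at most $m$ on that interval.

In $L^2[1/8,1]$, project $S_\tau$ on the orthogonal complement of these polynomials, and let $u_\tau$ be the normalized projection. Lemma 5.5(ii) gives $\int u_\tau S_\tau\ge c/\sqrt m$. For $\tau$ in a grid of $[1/4,3/4]$ with mesh at most $m^{-2}$ and at most $m^2$ points, define
$$\widehat Z_\tau=\sqrt n\int_{1/8}^1u_\tau(x)\,Y_{\lceil nx\rceil}\,dx.$$
Reject when $\max_\tau|\widehat Z_\tau|>3\sqrt{\log m}$.

The innovations contribute to each $\widehat Z_\tau$ a centred Gaussian variable of variance at most $1$. With probability tending to $1$, all these variables are at most $\frac52\sqrt{\log m}$ in absolute value. The past contributes at most $CU_n/\sqrt n$, which is $o_P(1)$ uniformly over $\mathcal P_\infty$. A constant parameter contributes nothing. The size therefore tends to $0$.

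Under the alternative, choose a grid point with $|\tau-k/n|\le m^{-2}$. Then $S_\tau$ and $S_{k/n}$ are at $L^2$ distance at most $1/m$. The contribution of the parameter to $\widehat Z_\tau$ has absolute value at least
$$\sqrt n\,|\theta^+-\theta^-|\,\big(c/\sqrt m-1/m\big).$$
For $|\theta^+-\theta^-|\ge C\rho_n^*$ with $C$ large, this eventually exceeds $6\sqrt{\log m}$. The power thus tends to $1$ uniformly. ∎

## References

[1] Bardet, J.-M. and Wintenberger, O. (2009). Asymptotic normality of the quasi-maximum likelihood estimator for multidimensional causal processes. *Ann. Statist.* 37, 2730–2759.

[2] Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.

[3] Berkes, I., Horváth, L., Kokoszka, P. and Shao, Q.-M. (2006). On discriminating between long-range dependence and changes in mean. *Ann. Statist.* 34, 1140–1165.

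[4] Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* 45, 1542–1578.

[5] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

[6] Diop, M. L. and Kengne, W. (2021). Epidemic change-point detection in general causal time series. arXiv:2105.13836.

[7] Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. *Stochastic Process. Appl.* 118, 1997–2013.

[8] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[9] Kengne, W. C. (2011). Testing for parameter constancy in general causal time series models. arXiv:1101.5960.

[10] Lee, S., Ha, J., Na, O. and Na, S. (2003). The cusum test for parameter change in time series models. *Scand. J. Statist.* 30, 781–796.

[11] Page, E. S. (1955). A test for a change in a parameter occurring at an unknown point. *Biometrika* 42, 523–527.

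[12] Robinson, P. M. and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH($\infty$) models. *Ann. Statist.* 34, 1049–1074.

[13] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

[14] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

[15] Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. *J. R. Stat. Soc. Ser. B* 69, 391–410.
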